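# The Complexity of DC-ADMM for Penalized Regression-based Clustering: Polynomial on the Line, PSPACE-complete in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized regression-based clustering (PRclust) is computed by DC-ADMM, which solves a sequence of convex clustering problems. Wu et al. (2016) showed that the sequence is finite and treated its length as a constant in their complexity estimate. We show that its worst-case length depends sharply on the dimension. For $n$ univariate observations, the algorithm stops within $2n^4$ difference of convex (DC) iterations, for all data and all tuning parameters. The same bound holds in every dimension for the element-wise truncated penalty. For the grouped penalty of PRclust, $2^{\Omega(n)}$ iterations may be needed already in the plane, which is optimal up to a logarithmic factor in the exponent. Moreover, predicting the output in the plane is PSPACE-complete, even when the only question is whether nearly all observations end in one cluster or in two. The lower bounds hold for unweighted data, fixed tuning parameters and the recommended starting value.

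**Keywords:** Difference of convex (DC) programming, Fusion penalty, Iteration complexity, PSPACE-completeness, Truncated $L_1$-penalty (TLP).

## 1. Introduction

Clustering can be posed as a regression problem in which every observation has its own centroid and a penalty encourages the centroids to coincide. With a convex penalty (Pelckmans et al., 2005; Hocking et al., 2011; Chi and Lange, 2015), the estimate is unique, but distant clusters attract each other. Pan et al. (2013) removed this attraction by truncating the penalty. For $x_1,\ldots,x_n\in\mathbb R^p$ and $\lambda,\tau>0$, their method, PRclust, uses the cost function
$$
S(\mu)=\frac12\sum_{i=1}^n\|x_i-\mu_i\|^2+\lambda\sum_{i<j}\min(\|\mu_i-\mu_j\|,\tau), \tag{1}
$$
where $\|\cdot\|$ is the Euclidean norm. Because $S$ is non-convex, the clustering that one obtains depends on the algorithm as well as on the cost function.

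Wu et al. (2016) introduced DC-ADMM to make PRclust scalable. Its outer loop replaces (1) by convex upper bounds, and its inner loop minimizes each bound by the alternating direction method of multipliers (ADMM). They proved that the outer loop is finite. Counting it as $O(1)$, they arrived at an overall cost of $O(pn^2/\epsilon)$ for inner tolerance $\epsilon$. The finiteness argument itself allows about $2^{n(n-1)/2}$ outer iterations.

General results do not close this gap. For smooth DC programs, sharp rates are known for reaching approximate stationarity (Abbaszadehpeivasti et al., 2024; Gratton and Toint, 2026). For nonsmooth programs, modified algorithms converge to strong stationary points (Pang et al., 2017; Feng and Yuan, 2026). Neither type of result counts the iterations until exact termination. Hardness results for non-convex penalties, such as Chen et al. (2019), concern global minimization with a freely chosen design matrix. The closest precedents concern K-means, which can take exponentially many iterations in the plane (Vattani, 2011) and whose output is PSPACE-complete to compute in general dimension (Roughgarden and Wang, 2016). Those constructions do not transfer to (1), where the starting value is prescribed and each step solves a convex problem coupling all centroids.

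In this paper, we prove that DC-ADMM has a polynomial iteration bound if and only if $p=1$. The bound for $p=1$ depends on $n$ alone. For $p=2$, we show that the algorithm can carry out any polynomial-space computation. The loss in (1) has an identity Hessian, and every pair carries the same penalty, so the computation must be encoded entirely in the positions of the observations.

Section 2 describes the algorithm and gives the polynomial bound. Section 3 gives the lower bounds and the simulation behind them. Section 4 discusses their scope, and the appendices contain the proofs.

## 2. The Algorithm

### 2.1 DC-ADMM as an Iteration on Graphs

For a graph $G$ on $\{1,\ldots,n\}$, identified with its edge set, define
$$
F_G(\mu)=\frac12\sum_i\|x_i-\mu_i\|^2+\lambda\sum_{ij\in G}\|\mu_i-\mu_j\|+\lambda\tau\,\#\{i<j:ij\notin G\}.
$$
Let $\mu^G$ be its unique minimizer and $\Phi(G)$ its minimum. Write $G(\mu)=\{ij:\|\mu_i-\mu_j\|<\tau\}$. Algorithm 1 of Wu et al. (2016) runs each inner loop to convergence, so its iterates are
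$$
\mu^{(0)}=x,\qquad G_m=G(\mu^{(m)}),\qquad \mu^{(m+1)}=\mu^{G_m}. \tag{2}
$$
We have $S(\mu)\le F_G(\mu)$, with equality for $G=G(\mu)$. Strong convexity therefore gives
$$
S(\mu^{(m+1)})\le\Phi(G_m)\le S(\mu^{(m)})-\tfrac12\|\mu^{(m+1)}-\mu^{(m)}\|^2. \tag{3}
$$
The algorithm stops when $S$ fails to decrease. By (3), this happens at the first $m^*\ge1$ with $\mu^{(m^*)}=\mu^{(m^*-1)}$. Its output is thus the eventual value of (2). Observations with equal output centroids form a cluster.

The minimizer $\mu=\mu^G$ is characterized by
$$
x_i-\mu_i=\lambda\sum_{j:\,ij\in G}\xi_{ij},\qquad \xi_{ij}=-\xi_{ji},\qquad \|\xi_{ij}\|\le1, \tag{4}
$$
where $\xi_{ij}=(\mu_i-\mu_j)/\|\mu_i-\mu_j\|$ whenever $\mu_i\ne\mu_j$. We often read (4) mechanically. An edge between distinct centroids pulls each toward the other with a force of size $\lambda$, and each centroid equals its observation plus the total force on it.

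### 2.2 A Polynomial Bound

**Theorem 1** *If $p=1$, then $m^*\le2n^4$ for all data and all $\lambda,\tau>0$. The same bound holds for every $p$ if the penalty in (1) is replaced by the element-wise penalty $\lambda\sum_{i<j}\sum_l\min(|\mu_{il}-\mu_{jl}|,\tau)$.*

The proof distinguishes two kinds of iterations. An iteration that only adds edges, or only deletes them, makes substantial progress in any dimension. If an iteration does both, the changes in force may nearly cancel. On the line, a rounding argument shows that it still makes substantial progress.

## 3. Theory in the Plane

### 3.1 Main Results

Below, $\lambda_0>0$ is a sufficiently small absolute constant.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $p\ge2$, all $0<\lambda/\tau\le\lambda_0$ and all sufficiently large $n$, some data set of $n$ points in $\mathbb R^p$ has $m^*\ge2^{cn}$. Conversely, $m^*\le2^{O(pn\log n)}$ for every data set and all tuning parameters.*

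A long run does not by itself rule out a faster way of finding the same output. The next theorem rules this out unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 3** *Fix rational $\lambda,\tau>0$ with $\lambda/\tau\le\lambda_0$, and an integer $d\ge2$. Given rational observations in the plane, it is PSPACE-complete to decide whether DC-ADMM puts two specified observations in the same cluster. Moreover, it is PSPACE-hard to distinguish the following outputs:*

*(A) one cluster contains all but at most $n^{1/d}$ observations;*

*(B) two clusters of equal size, with centroids more than $\tau$ apart, contain all but at most $n^{1/d}$ observations.*

Thus even a coarse approximation of the output is hard to compute. Theorems 1 and 2 also separate the element-wise and grouped penalties, both of which are implemented by Wu et al. (2016).

### 3.2 Layered Threshold Networks

A *network* consists of a finite set $V$ of units, a rational symmetric matrix $W$ with positive diagonal, and a rational vector $\theta$. A state $s\in\{0,1\}^V$ has field $U(s)$ and successor $s^+$ given by
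$$
U(s)=Ws+\theta,\qquad s_g^+=I(U_g(s)>0).
$$
We assume that $V$ is divided into layers $V_1,\ldots,V_L$ of size at most $q$, and that $W_{gh}=0$ unless $g,h$ lie in the same layer or in consecutive layers. The *coupling* of the network is
$$
\max_{g\ne h}\frac{|W_{gh}|}{\sqrt{W_{gg}W_{hh}}}.
$$
A state is *regular at $g$* if $0<|U_g(s)|\le3W_{gg}$.

Symmetric threshold networks can have exponentially long transients (Goles and Olivos, 1981). Orponen (1996) used such a transient as a clock that drives a polynomial-space computation. We borrow that idea. Our clock must have arbitrarily small coupling and remain regular, so we construct it directly in Appendix C.

### 3.3 Simulation by Planar Data

Each unit is represented by two nearly coincident centroids on the vertical axis, with a small triangle of centroids at distance about $\tau$ on either side. The nearest vertex of each triangle has one *contact edge* to the pair. Both contact edges go to the upper centroid when $s_g=0$, and both go to the lower one when $s_g=1$. All other edges are permanent. We call the resulting graph $G[s]$.

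A change of state exchanges nearly parallel edges. Its net force is proportional to the gap within the pair, and this is how unweighted data represent weights of very different sizes. Chains of permanent edges carry the forces between units.

**Proposition 1** *Let $\tau=6/5$ and let $\lambda>0$ be sufficiently small. There are integers $C$ and $\Lambda\ge3$, depending only on $\lambda$, with the following property. Every network with coupling at most $2^{-CLq}$ has a planar data set $x$ of $O(Lq^2)$ points such that:*

*(a) $G(x)=G[0]$.*

*(b) If $s$ is regular at every unit, then $G(\mu^{G[s]})=G[s^+]$.*

*(c) Suppose that $s$ is regular at every unit other than $o$, that $s_o=0$, and that $U_o(s)\le-\Lambda W_{oo}$. Then $G(\mu^{G[s]})$ is $G[s^+]$ without the two contact edges of $o$.*

*For rational $\lambda$, the data can be taken rational and computed in time polynomial in $Lq$ and the bit size of the network.*

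By (a) and (b), one DC iteration performs one network update. Part (c) lets the network release a triangle, which we use to merge two large clusters.

## 4. Discussion

The outer loop of DC-ADMM has a polynomial bound on the line and none in any higher dimension. The obstruction does not come from ADMM. Any exact solver of the convex subproblems produces the iterates (2), and Theorem 3 applies to every method that returns their limit.

The lower bounds are worst-case statements about the exact algorithm. Their data are tuned to exponential precision, although polynomially many digits suffice. Most of their iterations decrease $S$ by an exponentially small amount, so an implementation with a fixed outer tolerance would stop earlier. By Theorem 3, no polynomial-time stopping rule can always return a clustering close to the final one, unless $\mathrm P=\mathrm{PSPACE}$.

The results therefore do not conflict with the short running times reported by Wu et al. (2016). Whether randomly perturbed data admit a polynomial iteration bound remains open. So do the best exponent in Theorem 1 and the planar problem for large $\lambda/\tau$.

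## Appendix A.

Put $\gamma=\min(\lambda^2/n,\lambda\tau/n^2)$. In both lemmas below, $\mu=\mu^G$ and $G'=G(\mu)$, so that $F_{G'}(\mu)=S(\mu)\le\Phi(G)$.

**Lemma 1.** *In any dimension, if $G'$ is a proper subset or a proper superset of $G$, then $\Phi(G)-\Phi(G')\ge2\gamma/5$.*

**Proof of Lemma 1.** Choose a pair $ab$ on which the graphs differ, and let $\ell=\|\mu_a-\mu_b\|$. If $\ell<\tau/2$, this pair is added and $F_{G'}(\mu)\le\Phi(G)-\lambda\tau/2$, which suffices. Assume $\ell\ge\tau/2$.

Let $w_i$ be the projection of $\mu_i$ onto the segment $[\mu_a,\mu_b]$, minus the midpoint of that segment. For $e=ij$, write $\mu_e=\mu_i-\mu_j$ and $w_e=w_i-w_j$. Projection onto a convex set is monotone and nonexpansive, so
$$
\|w_i\|\le\ell/2,\qquad \|w_e\|\le\min(\|\mu_e\|,\ell),\qquad \langle\mu_e,w_e\rangle\ge0.
$$
Let $c_e=\langle\mu_e,w_e\rangle/\|\mu_e\|$, with $c_e=0$ if $\mu_e=0$. The function $t\mapsto\|\mu_e+tw_e\|$ has derivative $c_e$ at zero. From $\sqrt{1+z}\le1+z/2$, for every real $t$,
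$$
\|\mu_e+tw_e\|\le\|\mu_e\|+tc_e+t^2\ell/2.
$$

The derivative of $F_G(\mu+tw)$ at zero vanishes. All changed pairs enter $F_{G'}-F_G$ with the same sign, all $c_e$ are nonnegative, and $c_{ab}=\ell$. Hence the derivative of $F_{G'}(\mu+tw)$ at zero has absolute value at least $\lambda\ell$. For $t$ of the appropriate sign,
$$
F_{G'}(\mu+tw)\le\Phi(G)-\lambda\ell|t|+\frac{t^2}{2}\left(\frac{n\ell^2}{4}+\frac{\lambda n^2\ell}{2}\right).
$$
Minimizing over $|t|$ gives a decrease of at least $\lambda^2/(n/2+\lambda n^2/\ell)\ge2\gamma/5$. ■

**Lemma 2.** *If $p=1$ and $G'\not\subset G$, then $\Phi(G)-\Phi(G')\ge\gamma/2$.*

**Proof of Lemma 2.** We average over shifted lattices, as in dithered quantization (Schuchman, 1964). Let $R_t$ round each coordinate to the nearest point of $t+\tau\mathbb Z$, with ties rounded upward. By (4), for every $z\in\mathbb R^n$,
$$
F_G(z)=\Phi(G)+\tfrac12\|z-\mu\|^2+\lambda\sum_{ij\in G}\{|z_i-z_j|-\xi_{ij}(z_i-z_j)\}.
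$$
Over $z\in(t+\tau\mathbb Z)^n$, the choice $z=R_t\mu$ minimizes the quadratic term. It also makes each nonnegative term of the last sum vanish, since rounding preserves weak order. Consequently,
$$
\phi_G(t):=\min_{z\in(t+\tau\mathbb Z)^n}F_G(z)=F_G(R_t\mu)=\Phi(G)+\frac12\sum_i\operatorname{dist}(\mu_i,t+\tau\mathbb Z)^2.
$$
This function is $\tau$-periodic and $(n\tau/2)$-Lipschitz, with average $\Phi(G)+n\tau^2/24$. The same statements hold for $G'$. Thus $\Delta=\phi_G-\phi_{G'}$ is $n\tau$-Lipschitz, has average $\Phi(G)-\Phi(G')$, and satisfies
$$
\Delta(t)\ge F_G(R_t\mu)-F_{G'}(R_t\mu).
$$

A deleted pair has rounded distance at least $\tau$, and an added pair has rounded distance at most $\tau$. Every pair therefore contributes a nonnegative amount to the right side, and $\Delta\ge0$.

Let $t_0$ be the midpoint of the two centroids of an added pair. Both are rounded to $t_0$ by $R_{t_0}$, so $\Delta(t_0)\ge\lambda\tau$. Hence $\Delta\ge\lambda\tau/2$ on an interval of length $\min(\tau,\lambda/n)$. Its average is at least $\frac12\min(\lambda\tau,\lambda^2/n)\ge\gamma/2$. ■

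**Proof of Theorem 1.** Assume $n\ge2$. We have $S\ge0$, $S(x)\le\lambda\tau n^2/2$, and
$$
S(\mu)-S(x)\ge\sum_i\left(\tfrac12\|\mu_i-x_i\|^2-\lambda n\|\mu_i-x_i\|\right)\ge-\lambda^2n^3/2.
$$
The total decrease of $\Phi(G_m)$ is therefore at most $S(x)-\min S\le n^4\gamma/2$. For $p=1$, Lemmas 1 and 2 show that each change of graph uses at least $2\gamma/5$ of this amount. Once two consecutive graphs agree, the iteration is constant. Hence $m^*\le5n^4/4+2\le2n^4$.

With the element-wise penalty, the iteration consists of $p$ independent univariate iterations run simultaneously, so the same bound applies. ■

## Appendix B.

**Proof of Proposition 1.** The constants in $O(\lambda)$ and $O(1/\lambda)$ are absolute. We take $\lambda$ small enough for the finitely many comparisons involving them.

*Step 1: the wires.* The $i$th unit of layer $k$ has a *port* at $(0,-16qk-8i)$. Its *wire* is the path of points that starts at the port and makes the following steps, in order:

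1. four steps $(1/2,1)$;
2. steps $(1,0)$ up to abscissa $4(q+i)+3$, forming its *row*;
3. two steps $(1/2,-1)$;
4. steps $(0,-1)$ down to ordinate $-16qk-8q$, forming its *first column*;
5. $8q$ steps $(-1/2,-1)$, the first of which is its *cut edge*;
6. $8q$ steps $(0,-1)$, forming its *second column*.

The first column has abscissa $4(q+i+1)$ and crosses the rows of the later units in layer $k$. The second has abscissa $4(i+1)$ and crosses all rows of layer $k+1$. There are no other intersections. Thus two wires meet exactly when their layers are equal or consecutive. They then meet once, at a right angle, in one shared point.

Consecutive points of a wire are at distance $1$ or $\sqrt5/2$. All other pairs of wire points are at distance at least $\sqrt2$. There are $O(Lq^2)$ points. In Step 3 we move each crossing point by at most $1/100$ in each coordinate.

*Step 2: the triangles.* Define the acute angle $\alpha$ by $2\cos\alpha=1+\lambda/\tau$. For each port, place an *apex* at the port plus $(\tau,0)$, and two further points at the apex plus $(\lambda/100)(\cos\alpha,\pm\sin\alpha)$.

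Consider this triangle with its three edges and an external force $(-\lambda,0)$ on the apex. Define its data by subtracting the total force from each position. Then these positions minimize its convex cost, with a linear term added for the external force.

Keep the data and change the external force to $(-\sqrt{\lambda^2-f^2},-f)$. The three positions are distinct and the Hessian is at least the identity, so the minimizer is smooth in $f$ near zero. By reflection symmetry, the apex moves by
$$
\big(\chi f^2+O_\lambda(f^4),\ -\kappa f+O_\lambda(|f|^3)\big). \tag{5}
$$
Here $0<\kappa\le1$, since $\kappa$ is a diagonal entry of the inverse Hessian. Also $\chi=O(1/\lambda)$. Indeed, after lengths and forces are divided by $\lambda$, the problem depends on $\lambda$ only through $\alpha$, which stays near $\pi/3$.

Define
$$
D=1+\frac{4\lambda}{5\sqrt5},\qquad b_1=\left(\frac\tau\lambda+\frac1D\right)^{-1},\qquad b=\left(\frac\tau\lambda+\frac1D+\kappa\right)^{-1}.
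$$
Note that $0<b\le b_1\le\lambda$.

*Step 3: tuning the crossings.* Let an edge $e=ij$ have length $\ell_e$ and unit normal $\nu_e$. To first order, displacements $u_i,u_j$ change its force on $i$ by $-(\lambda/\ell_e)\langle\nu_e,u_i-u_j\rangle\nu_e$.

Consider displacements $u$ of the wire points in which the port of each unit $g$ moves only vertically, by $y_g$. Define a symmetric matrix $H\succeq I$ by
$$
\langle u,Hu\rangle=\sum_i\|u_i\|^2+b\sum_gy_g^2+\sum_{e=ij}k_e\langle\nu_e,u_i-u_j\rangle^2. \tag{6}
$$
The last sum is over wire edges. We set $k_e=\lambda/\ell_e$, doubled for an edge at a port. Let $e_g$ represent the functional $u\mapsto y_g$, and put
$$
K_{gh}=\langle e_h,H^{-1}e_g\rangle,\qquad M=\kappa bI+b(1-\kappa b)K.
$$
Then $\kappa bI\preceq M\preceq2\lambda I$. We claim that the crossings can be moved so that
$$
\frac{M_{gh}}{\sqrt{M_{gg}M_{hh}}}=\frac{W_{gh}}{\sqrt{W_{gg}W_{hh}}}\qquad\text{for all }g\ne h. \tag{7}
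$$

For the cut edge $e=ij$ of wire $h$, let $c_h$ represent $u\mapsto\langle\nu_e,u_i-u_j\rangle$. We first examine the responses $H^{-1}e_h$ and $H^{-1}c_h$ before any crossing is moved.

Both responses are supported on wire $h$. To see this, solve the equations on that wire alone. At a crossing, the resulting displacement is perpendicular to wire $h$ and hence parallel to the other wire. It produces no force in the other wire, so extension by zero solves the full system.

Follow wire $h$ away from the source, starting either at the port or at the cut edge and, in the latter case, moving toward the port. Number the points $0,1,\ldots$, and let edge $j$ join points $j-1$ and $j$. Orient the normals consistently, so that $\rho_j=\langle\nu_j,\nu_{j+1}\rangle\in[1/\sqrt5,1]$. Put $z_j=k_j\langle\nu_j,u_{j-1}-u_j\rangle$. Away from the source, the equations give
$$
u_j=z_j\nu_j-z_{j+1}\nu_{j+1},\qquad (k_j^{-1}+2)z_j=\rho_{j-1}z_{j-1}+\rho_jz_{j+1}\quad(j\ge2).
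$$
Here $z_j=0$ beyond the last edge. If the last point is the port, the last coefficient $2$ is replaced by a number in $[1,2]$.

Backward induction shows that $z_j$ is $z_{j-1}$ times a positive factor of exact order $\lambda$. Since $H=I+O(\lambda)$ and the source force is not parallel to the first edge, $|z_1|$ also has exact order $\lambda$. On a straight stretch, the normal displacement is $z_j-z_{j+1}$. It therefore has constant sign, shrinks by a factor of at least two per step away from the source, and has magnitude at least $2^{-O_\lambda(q)}$.

We now choose parameters and equations. At each crossing, let $g$ own the column and $h$ the row. Use the horizontal shift of the crossing as a parameter, and the left side of (7) as an output. If the layers differ, also use its vertical shift as a parameter, and
$$
T_{gh}=\langle c_h,H^{-1}e_g\rangle
$$
as an output. This defines a map $\Xi$ between spaces of equal dimension, with $\Xi(0)=0$.

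The derivative of $H^{-1}$ is $-H^{-1}\dot HH^{-1}$, and a shift changes only the four edges at its crossing. The support property thus makes $J=\mathrm D\Xi(0)$ block diagonal, with one block per crossing.

To compute a block, let $\varphi_-,\varphi_0,\varphi_+$ be the horizontal displacements in $H^{-1}e_g$ just before, at, and just after the crossing, in order along wire $g$. Let $\psi_-,\psi_0,\psi_+$ and $\omega_-,\omega_0,\omega_+$ be the corresponding vertical displacements along wire $h$ in $H^{-1}e_h$ and $H^{-1}c_h$. On each of the four edges, one of the two paired responses has zero normal difference. Only the rotation of the normal therefore contributes to the derivative. A horizontal shift rotates the column edges, and a vertical shift rotates the row edges. Up to a sign in each column, the derivative of $(K_{gh},T_{gh})$ with respect to the two shifts is
$$
\lambda\begin{pmatrix}
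(\varphi_+-\varphi_-)\psi_0&\varphi_0(\psi_+-\psi_-)\\
(\varphi_+-\varphi_-)\omega_0&\varphi_0(\omega_+-\omega_-)
\end{pmatrix}.
$$
Its determinant is
$$
\lambda^2\varphi_0(\varphi_+-\varphi_-)\psi_0\omega_0
\left(\frac{\omega_+-\omega_-}{\omega_0}-\frac{\psi_+-\psi_-}{\psi_0}\right).
$$
The row lies between the port and the cut edge of $h$. Along it, $|\psi|$ decreases and $|\omega|$ increases, so the last factor is at least $3$. For a crossing within a layer, only the upper left entry is needed. Finally, since $K_{gh}=0$ at the origin, replacing $K_{gh}$ by the left side of (7) multiplies the first row by a positive factor bounded above and below in terms of $\lambda$. In the maximum norm, it follows that $\|J^{-1}\|\le A$ with $A=2^{O_\lambda(q)}$.

For $\|t\|\le1/100$, the entries of $H$ have bounded first and second derivatives in the shifts $t$. Together with $H\succeq I$ and $M_{gg}\ge\kappa b$, this gives $\|\mathrm D\Xi(t)-J\|\le P\|t\|$, where $P$ is polynomial in $Lq$. Put $R=\min\{1/100,1/(2AP)\}$. For a target $v$ with $\|v\|\le R/(2A)$, the map
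$$
t\longmapsto t-J^{-1}(\Xi(t)-v) \tag{8}
$$
is a contraction of the ball of radius $R$ into itself, with factor $1/2$. For $C$ large enough, we can therefore impose (7) at all crossings while setting every $T_{gh}$ to zero.

It remains to check (7) for distant layers. Let $g\in V_k$. The cut edges of layer $k+1$ separate its port from all ports in layers $k+2,\ldots,L$. Since $T_{gh}=0$ for every $h\in V_{k+1}$, these edges carry no force in $H^{-1}e_g$. Beyond them, the response solves a homogeneous positive definite system and vanishes. Both sides of (7) are thus zero for distant layers, which proves the claim.

*Step 4: the data.* Add the mirror images, in the vertical axis, of the tuned wires and the triangles. Replace each port by two coincident points, called *upper* and *lower*. This is the reference configuration. Its permanent edges are:

- the wire edges, with both port points joined to the first wire point on each side;
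- the edge between those two first wire points;
- the edge between the two port points;
- the triangle edges.

These edges have lengths at most $\sqrt5/2$. Apart from pairs consisting of a port point and a point of one of its own triangles, all other distances exceed $1.21$. Those exceptional pairs are therefore the only ones whose status can change under displacements of size $O(\lambda)$.

In the reference configuration, let the edge between the port points pull the upper one down and the lower one up. Let each apex also be pulled horizontally toward its port with force $\lambda$. Define preliminary data by subtracting the total force from each reference position.

We modify these data using a small parameter $\varepsilon>0$. Write $O^*(\cdot)$ for bounds whose constants are independent of $\varepsilon$ and $s$, and at most exponential in a polynomial of the input size. Put
$$
a_g=\varepsilon\sqrt{W_{gg}/M_{gg}},\qquad \sigma_g=2s_g-1,
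$$
and let $\sigma a$ be the coordinatewise product. By (7), $a_gM_{gh}a_h=\varepsilon^2W_{gh}$. Since $I-M$ is invertible, there is a vector $\zeta=O^*(\varepsilon)$, independent of $s$, such that
$$
\delta:=M(\sigma a+\zeta)-\zeta\quad\text{satisfies}\quad \delta_g=2\varepsilon^2U_g(s)/a_g. \tag{9}
$$
Explicitly, $\{(I-M)\zeta\}_g=-(Ma)_g-2\varepsilon^2\theta_g/a_g$. Also put
$$
\bar r_g=(1-b_1/D)a_g,\qquad w_g=-\chi b_1^2a_g^2-\bar r_g^2/(2\tau).
$$
Raise the upper port datum by $Da_g$ and lower the lower one by $Da_g$. Translate the data of the right triangle by $(w_g,\zeta_g)$, and those of the left triangle by $(-w_g,\zeta_g)$. This defines $x$.

Relative to the port, and up to $O^*(\varepsilon)$, the upper and lower data are $(0,-(4/\sqrt5-1)\lambda)$ and $(0,-(4/\sqrt5+1)\lambda)$. To the same accuracy, the data of the right triangle are
$$
(\tau-\lambda^2/\tau,\,0),\qquad \big(\tau+1.01\lambda\cos\alpha,\ \pm\lambda(1+1.01\sin\alpha)\big). \tag{10}
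$$
Since $(4/\sqrt5-1)^2<2<(4/\sqrt5+1)^2$, the apex datum is within $\tau$ of the upper datum and not of the lower one. The other two triangle data have abscissas greater than $\tau$. This proves (a) for small $\varepsilon$.

*Step 5: the convex subproblem.* Let $s$ be as in (b) or (c). We construct a mirror-symmetric approximate minimizer of $F_{G[s]}$. Displace the wire points by $u$, and put the port points of $g$ at relative heights $y_g\pm r_g$. Put its right triangle at the exact equilibrium from Step 2, with force parameter $f_g$. Choose
$$
u=bH^{-1}\sum_g(\sigma_ga_g+\zeta_g)e_g,\qquad
f_g=b(\sigma_ga_g+\zeta_g-y_g),\qquad
r_g=a_g-\sigma_gf_g/D. \tag{11}
$$
Then $y=bK(\sigma a+\zeta)$. Dropping the subscript $g$, substitution gives
$$
\delta=y-(\zeta-\kappa f),\qquad f=\frac\lambda\tau(\sigma r-\delta),\qquad
\sigma f=b_1(a-\sigma\delta),\qquad r=\bar r+\frac{b_1}{D}\sigma\delta. \tag{12}
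$$
At a regular unit, (9) gives
$$
|\delta|/a=2M_{gg}|U_g(s)|/W_{gg}\le12\lambda,
$$
so $r>0$. At the exceptional unit in (c), $\sigma\delta>0$, and again $r>0$. The edge between the port points thus exerts exactly its reference force. So does the horizontal edge between the first wire points.

The contacted port point has height $y-\sigma r$. By (5) and (12), the contact edge exerts the assumed force on the apex, up to $O^*(\varepsilon^2)$. To the same accuracy, the two contact edges together exert $(0,2f)$ on that port point.

For the remaining equations, let $\nu=(2,-1)/\sqrt5$ be the normal of the first wire edge, and $u_1$ the displacement of the first wire point. The linearized vertical equations for the upper and lower points are
$$
y\pm r\mp Da+\frac{4\lambda}{\sqrt5}\,\nu_2\,\langle\nu,(0,y\pm r)-u_1\rangle=2f\,I(\sigma=\mp1),
$$
where $\nu_2=-1/\sqrt5$. Their half-difference is $Dr=Da-\sigma f$. Their half-sums, together with the linearized wire equations, are $Hu=\sum_g(f_g+by_g)e_g$. Both hold by (11), and the horizontal forces at the ports cancel by symmetry.

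The gradient of $F_{G[s]}$ at our candidate is therefore $O^*(\varepsilon^2)$. By strong convexity, $\mu^{G[s]}$ is within $O^*(\varepsilon^2)$ of it.

*Step 6: the next graph.* We need more accuracy in the horizontal direction. By uniqueness, $\mu^{G[s]}$ is mirror-symmetric, so its port points lie exactly on the axis. Each triangle is in exact equilibrium under its actual contact force, whose parameter is $f+O^*(\varepsilon^2)$. By (5), the right apex has abscissa
$$
\tau+w+\chi f^2+O^*(\varepsilon^3).
$$
For $\sigma'\in\{-1,1\}$, let $d_{\sigma'}$ be its distance to the port point of approximate height $y-\sigma'r$. The choice of $w$ and (12) yield
$$
\begin{aligned}
d_{\sigma'}^2-\tau^2
&=2\tau\chi(f^2-b_1^2a^2)+(r-\sigma'\delta)^2-\bar r^2+O^*(\varepsilon^3)\\
&=-2a\sigma'\delta+\delta^2+O(\lambda)(a|\delta|+\delta^2)+O^*(\varepsilon^3).
\end{aligned} \tag{13}
$$
We have $a|\delta|=2\varepsilon^2|U_g(s)|$. A nonzero field is at least the reciprocal of a common denominator of $W$ and $\theta$. We may therefore choose $\varepsilon$, with polynomially many digits, so that the last error is at most $a|\delta|/100$ and all earlier smallness requirements hold.

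At a regular unit, $|\delta|\le12\lambda a$, so (13) has the sign of $-\sigma'\delta$. The apex is joined only to the lower point if $U_g(s)>0$, and only to the upper point if $U_g(s)<0$. The other triangle points have abscissas greater than $\tau$. This proves (b).

Take $\Lambda\ge\max\{3,3/(2\kappa b)\}$. At the exceptional unit in (c), we have $|\delta|\ge3a$, so (13) is positive for both signs. This proves (c).

Finally, (8) computes the shifts to any prescribed number of digits in polynomial time. The rest of the construction uses arithmetic, square roots and linear systems. Round the data to Euclidean accuracy $\varepsilon^3$, preserving mirror symmetry. For fixed $G$, the map $x\mapsto\mu^G$ is a proximal map and hence nonexpansive. Rounding thus contributes only to the $O^*(\varepsilon^3)$ error in (13). ■

## Appendix C.

Multiplying the data, $\lambda$ and $\tau$ by a common factor multiplies every iterate by that factor. We may therefore assume $\tau=6/5$.

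**The clock.** There are $N$ layers. Layer $k$ has units $v_{k,1},\ldots,v_{k,q_k}$, where $q_k=5$ for $k<N$ and $q_N$ is arbitrary. A layer is in *phase $j$* if exactly its first $j$ units are on, and it is *finished* in phase $q_k$. Any function $A$ of the phase extends to the affine function
$$
A(0)+\sum_j\{A(j)-A(j-1)\}v_{k,j}.
$$

Give each unit a *drive* $A_{k,i}$. For $k=1$ it is zero. For $k>1$ it is the affine function with the following values:

| Phase of layer $k-1$ | $0$ or $3$ | $1$ or $4$ | $2$ or $5$ |
|---|---|---|---|
| $A_{k,i}$ | $-2$ | $0$ | $I(i=q_k)$ |

Call unit $(k,i)$ *waiting* if $k<N$ and $i\in\{2,5\}$. For a rational $0<\eta\le1/(100q)$, put $\beta_{k,i}=-\eta^2/2$ at waiting units and $\beta_{k,i}=\eta/2$ at all others. With $v_{k,0}=1$, define
$$
\Psi=\sum_{k=1}^N\eta^{2k}\sum_{i=1}^{q_k}v_{k,i}\left\{\tfrac12v_{k,i}+A_{k,i}+\eta(v_{k,i-1}-1)+\beta_{k,i}\right\}.
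$$
The field $U=\nabla\Psi$ defines a layered network. Its diagonal entries in layer $k$ are $\eta^{2k}$, and its coupling is at most $3\eta$. With $v_{k,q_k+1}=0$,
$$
\eta^{-2k}U_{k,i}=v_{k,i}+A_{k,i}+\eta(v_{k,i-1}+v_{k,i+1}-1)+\beta_{k,i}+\eta^2E_{k,i}, \tag{14}
$$
where $E_{k,i}$ is the contribution of the next layer. We have $|E_{k,i}|\le3q$. At a waiting unit, $E_{k,i}=v_{k+1,q_{k+1}}$.

**Lemma 3.** *Started from zero, the clock is always regular at every unit. Layer $N$ makes $2^{N-1}$ sweeps from phase $0$ to phase $q_N$, advancing one phase per step. At all other times it is in phase $0$ or finished. This remains true if the terms $E_{N,i}$ take arbitrary values in $[-3q,3q]$.*

**Proof of Lemma 3.** Suppose that every layer is in a phase. By (14), a unit with drive $-2$ has negative field. A unit that is on and has nonnegative drive has positive field.

For a unit that is off and has drive zero, the right side of (14) is negative if its predecessor is off. If its predecessor is on, it is positive at a nonwaiting unit and equals $\eta^2(v_{k+1,q_{k+1}}-1/2)$ at a waiting unit. All these values are nonzero and at most $3$ in magnitude. They give three rules.

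1. If layer $k-1$ is in phase $0$ or $3$, layer $k$ goes to phase $0$.
2. If $k=1$, or layer $k-1$ is in phase $1$ or $4$, layer $k$ advances one phase, with two exceptions. It stays if it is finished. It also stays if $k<N$, it is in phase $1$ or $4$, and layer $k+1$ is unfinished.
3. If layer $k-1$ is in phase $2$ or $5$ and layer $k$ is finished, layer $k$ stays finished.

By induction on time, layer $k$ is finished whenever layer $k-1$ is in phase $2$ or $5$. The rules therefore cover the whole trajectory, which proves regularity.

Layer $1$ makes one uninterrupted sweep. In an uninterrupted sweep, layer $k<N$ enters each of phases $1$ and $4$ with layer $k+1$ in phase $0$, and waits there until that layer finishes. Layer $k+1$ advances at no other time. Each sweep of layer $k$ thus contains exactly two uninterrupted sweeps of layer $k+1$. ■

**Proof of Theorem 2.** Take the clock with $q=q_N=5$, and choose $\eta$ small enough for Proposition 1. If $s^{(m)}$ is its trajectory from zero, then $G_m=G[s^{(m)}]$ for all $m$. By Lemma 3, the trajectory is not constant before time $2^{N-1}$, so $m^*\ge2^{N-1}$.

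The data set has $O(N)$ points, with an absolute constant. Adding distant isolated points gives every sufficiently large $n$. If the plane is embedded in $\mathbb R^p$, the iterates stay in it, since projection onto it does not increase any $F_G$.

For the upper bound, (3) shows that $G_0,\ldots,G_{m^*-2}$ are distinct. Each is determined by the signs of the $\binom n2$ quadratic polynomials $\|\mu_i-\mu_j\|^2-\tau^2$ in $pn$ variables. A slight dilation of $\mu$ makes all these signs nonzero without changing the graph. A family of $r$ quadratics in $v$ variables has at most $(O(r))^v$ such sign patterns (Warren, 1968). Hence $m^*\le2^{O(pn\log n)}$. ■

**Proof of Theorem 3.** For a given $G$, condition (4) expresses each of the statements $\|\mu_i^G-\mu_j^G\|<\tau$ and $\mu_i^G=\mu_j^G$ as an existential sentence over the reals of polynomial size. Such sentences can be decided in polynomial space (Canny, 1988). We can therefore follow (2) while storing only two graphs, and the problem is in PSPACE.

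For hardness, we reduce from the following problem. Given a Boolean circuit for a map $\mathcal F:\{0,1\}^N\to\{0,1\}^N$, decide whether some iterate $\mathcal F^j(1,\ldots,1)$, $j\ge1$, has first bit zero. This problem is PSPACE-hard, because $\mathcal F$ can encode one step of a polynomial-space machine. It suffices to consider $j\le2^N$.

*Step 1: a network that iterates the circuit.* Build a NOR circuit for the bitwise complement of $\mathcal F$, with $N$ distinct output gates. Take two copies, $X$ and $Y$, and join the $i$th output of each to the $i$th input of the other. Regard all connections as undirected, and write $g\sim h$ for adjacency. These nodes form layer $N+1$. A single unit $o$ forms layer $N+2$.

Let $g_1,g_2$ be the first output gates of the two copies. Add to $\Psi$ the terms
$$
\eta^{2N+2}\left[\sum_gs_g\left(\tfrac12s_g+A_g+\tfrac\eta2\right)-\eta\sum_{\{g,h\}:\,g\sim h}s_gs_h\right]
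+\eta^{2N+4}s_o\left\{\tfrac12s_o-1-\Lambda(s_{g_1}+s_{g_2})\right\}.
$$
Here $A_g$ is an affine function of layer $N$ whose value in each phase is $0$, $-1/2$ or $-2$. Let $q$ bound all layer sizes. Then $|E_{N,i}|\le2q$, so Lemma 3 applies, and the coupling is at most $\Lambda\eta$.

The unit $o$ stays off and does not affect the other fields. It is regular until $g_1$ or $g_2$ turns on, and then $U_o\le-\Lambda W_{oo}$. A circuit node has normalized field
$$
s_g+A_g+\eta\Big(\tfrac12-\sum_{h\sim g}s_h\Big),
$$
and is always regular. Drive $-2$ *resets* it to zero, and drive $-1/2$ *holds* its value. Drive $0$ *evaluates* it: a node that is off turns on exactly when all its neighbors are off.

Assign the following instructions to successive intermediate phases of layer $N$, choosing $q_N$ accordingly. Evaluate the inputs of $X$; reset $Y$; evaluate the gates of $X$ one at a time in topological order; then repeat with $X$ and $Y$ exchanged. Every node not named in an instruction is held. All nodes are held in phases $0$ and $q_N$.

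When a node is evaluated, it and all its successors are off, so it computes the NOR of its predecessors. The inputs of $X$ first become $(1,\ldots,1)$, and each sweep applies $\mathcal F$ twice. Hence $g_1$ or $g_2$ eventually turns on exactly when the answer is yes.

Choose $\eta$ with polynomially many digits so that Proposition 1 applies. Let $n_0$ be the number of resulting observations.

*Step 2: two large groups.* We use one consequence of (4). If a component of $G$ is a clique on $r$ points whose data have diameter at most $\lambda r$, then all its centroids equal its data mean. Indeed, one may take $\xi_{ij}=(x_i-x_j)/(\lambda r)$.

Let $B$ be the least even integer exceeding $\max(n_0^d,10/\lambda)$. With the origin at the port of $o$, set
$$
P_1=(2\tau+\lambda/5,\,0),\qquad P_2=P_1-(\tau+1/B)\,(5/13,\,12/13).
$$
Add a first group with $B/2$ observations at each of $P_1\pm(0,10^{-3})$. Add a second with $B/2$ observations at each of $P_2\pm\frac1{10}(12/13,-5/13)$.

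For small $\lambda$, each group is an isolated clique of $G(x)$. The distance between the groups is at least $\sqrt{\tau^2+10^{-2}}-10^{-3}>\tau$. Their distances to the right triangle of $o$ are at least $\sqrt{\tau^2+10^{-6}}-O(\lambda)$ and $1.23-O(\lambda)$, respectively. All other points are farther away. The first iteration therefore fuses the groups at $P_1$ and $P_2$.

While the triangle has its contact edge, its abscissas are at most $\tau+\lambda/50$, so it remains more than $\tau$ from both groups. If the answer is no, this situation persists and the output is (B).

Suppose that the answer is yes. By Proposition 1(c), the triangle eventually becomes an isolated component. By (10), its two non-apex data differ from its mean by approximately $\lambda(0.168,\pm1.875)$. In (4), use $(0,\pm0.95)$ on the edge between them. The edges to the apex must then carry approximately $(0.168,\pm0.925)$, of norm less than $0.95$. The apex equation follows by summing the other two. Thus the next iteration fuses the triangle at its mean.

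This mean has abscissa between $\tau+0.33\lambda$ and $\tau+0.34\lambda$, and ordinate $O^*(\varepsilon)$. It is within $\tau$ of $P_1$. It is more than $\tau$ from the port points, which are still on the axis because the two groups have so far been disconnected from the symmetric construction.

The triangle and the first group now form an isolated clique with data diameter less than $3\le\lambda B$. They fuse at
$$
P_1-\frac{3}{B+3}\big\{(\tau,0)+O(\lambda)\big\}.
$$
The distance from this point to $P_2$ is
$$
\tau+\frac{1-15\tau/13+O(\lambda)}{B}<\tau.
$$
The following iteration therefore fuses both groups and the triangle.

Every other point has bounded degree and stays within $O(\lambda)$ of its reference position, by (4) and induction. None comes within $\tau$ of the merged cluster, so the output is (A).

In both cases at most $n_0\le n^{1/d}$ observations lie outside the two groups. Specifying one observation from each group completes the reduction. ■
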